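# Exact Recovery and Freezing in Robust Multi-Dimensional Scaling via Alternating Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm RMDS-AAP of Deng and Wang locates $n$ points from corrupted distances, using a hard threshold that shrinks by a factor $\gamma$ in each iteration. We determine its limit when each squared distance independently receives a random error with probability $p$. If $p<\gamma$, recovery is exact, even when most distances are wrong and all errors have the same sign. If $p>\gamma$, the iterates freeze at a wrong configuration, whose error is of exact order $(\log n/n)^{\beta}$ with $\beta=\log(1/\gamma)/(2\log(p/\gamma))$. The case $p=1$ includes noise together with outliers. In that case the frozen points are asymptotically normal, with an explicit variance.

## 1 Introduction

Robust multi-dimensional scaling (RMDS) asks for points $x_1,\dots,x_n\in\mathbb R^r$, given their squared distances, some of which are wrong. Deng and Wang [1] proposed the algorithm RMDS-AAP for this problem. It discards the distances whose residuals exceed a threshold, replaces them by their fitted values, and performs an accelerated step of classical MDS. The threshold is then multiplied by $\gamma\in(0,1)$. They prove exact recovery when the fraction of outliers in each row is at most $\gamma/(1624\mu r\kappa^2)$, where $\mu$ is the incoherence and $\kappa$ the condition number.

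Two features of their experiments are not explained by this bound. First, the algorithm succeeds at outlier fractions several orders of magnitude larger, and in that range its tolerance still grows with $\gamma$. Second, it works on noisy data, although its threshold tends to zero and eventually falls far below the noise level. So we ask: *what does the algorithm converge to, and how does the limit depend on the decay rate?*

Earlier analyses of alternating projections [1, 2, 3, 5] and of related gradient methods [4] give sufficient conditions for recovery. They allow adversarial outliers, but at most a fraction of order $1/(\mu r)$. For robust principal component analysis, convex programming corrects any fraction $p<1$ of randomly placed outliers, provided that their signs are symmetric [6]. Its behavior under noise is studied in [7]. Classical MDS satisfies a central limit theorem [8], and [9] surveys the noisy setting. We know of no result that locates the recovery threshold of an alternating projection method for these problems, or describes its limit beyond that threshold. One obstacle, noted in [5], is that the discontinuity of hard thresholding obstructs leave-one-out analysis.

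For independent, identically distributed errors we prove the following.

- The critical outlier fraction is exactly $\gamma$. It does not depend on the configuration, the dimension or the shape of the error law. Every $p<1$ can therefore be corrected, with no symmetry assumption.
- Above the critical fraction, we find the error of the limit up to constant factors. Its exponent takes every value in $[1/2,\infty)$.
- Under noise, the limit is asymptotically normal, and no stopping rule is needed. Slow decay has a cost: for Gaussian noise, the variance exceeds that of classical MDS by a factor asymptotic to $\frac{2\log 2}{3(1-\gamma)}$ as $\gamma\to1$.

Three ingredients have precedents. Johansen and Nielsen [10] linearize iterated outlier removal in regression with a fixed cut-off, and obtain a boundary term like our $\theta_k$. Double centering removes the bias of asymmetric errors much as an intercept does in robust regression [11]. We also use the leave-one-out idea [12], but apply it to an explicit linear trajectory instead of to the algorithm.

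### 1.1 Problem Formulation and Assumptions

**Notations.** Let $\mathbf 1$ be the all-one vector and $J=I-\frac1n\mathbf 1\mathbf 1^T$. The norms $\|\cdot\|_2$, $\|\cdot\|_\infty$ and $\|\cdot\|_{2,\infty}$ are the spectral norm, the largest absolute entry and the largest row norm. We write $\|M\|_{\rm av}$ for $\|M\|_F/n$ if $M$ is $n\times n$, and for $\|M\|_F/\sqrt n$ if $M$ is $n\times r$. Rows of $n\times r$ matrices are denoted by lower-case letters, and scalar functions act entrywise. A matrix is $O(t)$ if all its entries are at most $Ct$ in absolute value, and similarly for $o(t)$.

Let $X\in\mathbb R^{n\times r}$ contain the centered points, and set $L^\star=XX^T$ and $\Sigma=\frac1nX^TX$. Define
$$\mathcal A(M)=\operatorname{diag}(M)\mathbf 1^T+\mathbf 1\operatorname{diag}(M)^T-2M,\qquad \mathcal B(M)=-\tfrac12JMJ .$$
For symmetric $M$ we have $\|\mathcal A(M)\|_\infty\le4\|M\|_\infty$, and $\mathcal B\mathcal A(M)=M$ if $M\mathbf 1=0$. We observe $D=D^\star+S^\star$, where $D^\star=\mathcal A(L^\star)$.

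**Assumption 1.** The dimension $r$ is fixed. For a fixed $\tau$, we have $\|X\|_{2,\infty}\le\tau$ and $\Sigma\succeq\tau^{-1}I$. Up to the choice of unit length, this says that $\mu$ and $\kappa$ are bounded.

**Assumption 2.** The matrix $S^\star$ is symmetric with zero diagonal. Its entries above the diagonal are independent, with a fixed law
$$\nu=(1-p)\delta_0+g(s)\,ds,\qquad p\in[0,1].$$
The function $g$ satisfies $g(s)\le C(1+|s|)^{-4}$ and is Lipschitz between finitely many jumps. Gaussian, exponential and uniform errors are included, as are their finite mixtures.

**Assumption 3.** The thresholds are $\xi_k=u\gamma^k$, $k\in\mathbb Z$, where $u>0$ and $\gamma\in(0,1)$ are fixed, and no $\pm\xi_k$ is a jump of $g$. The algorithm starts at a negative index $k_0$ with $n^{1/100}\le\xi_{k_0}\le n^{1/10}$.

Constants $c,C>0$ may depend on $r,\tau,\nu,u,\gamma$, but not on $n$, $k$ or $X$. "With high probability" means with probability tending to one as $n\to\infty$.

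## 2 Algorithm and Main Results

We analyze the algorithm of [1] without modification, apart from numbering its iterations from $k_0$. Let $\mathcal T_\xi(s)=s\,1\{|s|>\xi\}$. The operator $\mathcal H_r^+$ keeps the positive parts of the $r$ largest eigenvalues. If $P$ projects onto the range of $L^k$, then $\mathcal P_{T^k}(M)=PM+MP-PMP$.

> **Algorithm 1 (RMDS-AAP [1]).**
>
> Set $S^{k_0}=\mathcal T_{\xi_{k_0}}(D)$ and $L^{k_0+1}=\mathcal H_r^+\mathcal B(D-S^{k_0})$.
>
> For $k>k_0$, set $S^k=\mathcal T_{\xi_k}(D-\mathcal A(L^k))$ and $L^{k+1}=\mathcal H_r^+\mathcal P_{T^k}\mathcal B(D-S^k)$.

**Theorem 1.** *Suppose Assumptions 1–3 hold and $p\ne\gamma$. With high probability, $L^k$ converges to a limit $L^\infty$, and the following holds.*

*(i) If $p<\gamma$, then $L^\infty=L^\star$. For all $k\ge0$,*
$$\operatorname{supp}(S^k)\subseteq\operatorname{supp}(S^\star),\qquad \|L^k-L^\star\|_\infty\le C\gamma^k\sqrt{\frac{\log n}{n}} .$$

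*(ii) If $p>\gamma$, then*
$$c\Big(\frac{\log n}{n}\Big)^{\beta}\le\|L^\infty-L^\star\|_\infty\le C\Big(\frac{\log n}{n}\Big)^{\beta},\qquad \beta=\frac{\log(1/\gamma)}{2\log(p/\gamma)} .$$

By Lemma 1 below, the same bounds hold for the largest error of a reconstructed point, after the best orthogonal alignment.

The proof shows that the error is of order $p^k\sqrt{\log n/n}$ for as long as this is below $\xi_k$. If $p>\gamma$, the two sequences meet at height $(\log n/n)^\beta$. Correct distances then begin to be discarded, and we show that the algorithm cannot recover.

**Remark 1.** If $\nu$ has finite moments of all orders, then every start with $\xi_{k_0}\ge\|D^\star\|_\infty+\|S^\star\|_\infty$ gives the same limit, with high probability. Indeed, this level is below $n^{1/100}$. From any such start the first iterate is the classical MDS solution, whose error is $o(1)$ by (6). Nothing is discarded, and the iterate does not move, until the threshold falls below the level. In particular, a constant initial threshold suffices for bounded errors.

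**Remark 2.** The threshold $\gamma$ involves none of $\mu,r,\kappa$, which affect only the constants and how large $n$ must be. In exchange, our errors are random, whereas those in [1] are adversarial. Compared with [6], we need no symmetric signs, but we assume identically distributed errors and a fixed rank.

To describe the limit under noise, define
$$\psi_k(s)=s\,1\{|s|\le\xi_k\},\qquad F_k=\nu([-\xi_k,\xi_k]),$$
$$\theta_k=\xi_k\big(g(\xi_k)+g(-\xi_k)\big),\qquad \rho_k=1-F_k+\theta_k .$$

**Theorem 2.** *Suppose Assumptions 1–3 hold and $p=1$. The function*
$$\phi=\sum_{l\in\mathbb Z}\Big(\prod_{m>l}\rho_m\Big)\psi_l$$
*is bounded and has positive variance under $\nu$. With high probability, $L^\infty=YY^T$, where*
$$y_i=x_i-\frac1{2n}\Sigma^{-1}\sum_j\phi(S^\star_{ij})x_j+O(n^{-3/5})\qquad\text{for all } i.$$
*Hence, for each $i$, $2\sqrt n\,\Sigma^{1/2}(y_i-x_i)$ converges in law to $N(0,\operatorname{Var}_\nu(\phi)I_r)$.*

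Classical MDS has the same limit law with $\phi(s)=s$ [8]. To first order, the algorithm thus performs classical MDS after transforming the errors by the bounded function $\phi$.

## 3 Examples

The statements and numbers in this section come from the theorems, not from simulations.

**Noiseless Case.** Let the outliers be uniform on $[0,1]$. If $p>1/2$, then with high probability $D^\star$ does not minimize the unweighted $\ell_1$ misfit of [13] over all distance matrices, because adding a small constant to its off-diagonal entries improves the fit. Algorithm 1 is nevertheless exact whenever $\gamma>p$. The table gives $\beta$ for the three decay rates tested in [1].

| | $p=0.4$ | $p=0.6$ | $p=0.8$ | $p=0.95$ | $p=1$ |
|---|---|---|---|---|---|
| $\gamma=0.5$ | exact | 1.90 | 0.74 | 0.54 | 0.50 |
| $\gamma=0.7$ | exact | exact | 1.34 | 0.58 | 0.50 |
| $\gamma=0.9$ | exact | exact | exact | 0.97 | 0.50 |

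The experiments in [1] perturb unsquared distances, so they do not satisfy Assumption 2 literally.

**Noisy Case.** The algorithm adapts to an unknown noise level, and its efficiency depends on $\gamma$.

**Proposition 1.** *Assume the conditions of Theorem 2.*

*(i) Let $g(s)=(1-\alpha)\sigma^{-1}g_0(s/\sigma)+\alpha g_1(s)$, where $g_0,g_1$ are fixed probability densities as in Assumption 2, $\sigma\in(0,1]$ and $\alpha<\gamma$. Then with high probability*
$$\|Y-X\|_{2,\infty}\le C\sigma\sqrt{\log n/n},$$
*where $C$ does not depend on $\sigma$.*

*(ii) If $\nu=N(0,\sigma^2)$, then, as $\gamma\to1$,*
$$\operatorname{Var}_\nu(\phi)\sim\frac{2\log2}{3(1-\gamma)}\,\sigma^2 .$$

So the decay rate should exceed the outlier fraction, but taking it close to one inflates the variance.

## 4 Proofs

Section 4.1 states the lemmas, whose proofs are in the Appendix. Sections 4.2–4.4 prove Theorem 1 by following the algorithm through three phases. Section 4.5 proves the remaining results. Throughout, $p\neq\gamma$, $n$ is large, and
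$$S=S^\star,\qquad \delta=\sqrt{\log n/n},\qquad \Delta^k=L^k-L^\star,\qquad E^k=\mathcal A(\Delta^k).$$

### 4.1 Useful Lemmas

Call $L$ *admissible* if it is positive semi-definite, has rank at most $r$, and satisfies $L\mathbf 1=0$. All iterates are admissible, so for $k>k_0$ the update is
$$L^{k+1}=\mathcal H_r^+\big(L^k+\mathcal P_{T^k}\mathcal B(\Psi^k)\big),\qquad \Psi^k=\psi_k(S-E^k).\tag{1}$$

**Lemma 1.** *There is a linear map $\mathcal K$ on $r\times r$ symmetric matrices, of bounded norm, with the following property. Put*
$$\mathcal F(\Delta)=\tfrac1n\Delta X\Sigma^{-1}+X\,\mathcal K\big(\tfrac1{n^2}X^T\Delta X\big).$$
*If $L=L^\star+\Delta$ is admissible and $e=\|\Delta\|_\infty$ is sufficiently small, then $L=YY^T$ with $Y^T\mathbf 1=0$ and $Y=X+\mathcal F(\Delta)+O(e^2)$.*

**Lemma 2.** *Let $K$ be symmetric, and put*
$$t=\tfrac1n\|KY\|_{2,\infty}+\tfrac1n\|K\|_2(1+\|K\|_\infty).$$
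*If $t$ and $\|Y-X\|_{2,\infty}$ are sufficiently small, then $\mathcal H_r^+(YY^T+K)=YY^T+O(t)$.*

Let $P^\star=\frac1nX\Sigma^{-1}X^T$. For $W\in\mathbb R^{n\times r}$, define
$$\mathcal G(W)=VX^T+XV^T,\qquad V=-\tfrac12(I-\tfrac12P^\star)JW\Sigma^{-1}.$$
Both $\mathcal F$ and $\mathcal G$ have bounded operator norm with respect to $\|\cdot\|_\infty$, and with respect to $\|\cdot\|_{\rm av}$. Moreover,
$$\mathcal G(W)=-\tfrac12\big(W\Sigma^{-1}X^T+X\Sigma^{-1}W^T\big)+O\big(\tfrac1n\|W^T[\mathbf 1\ X]\|_2\big).\tag{2}$$

**Lemma 3.** *Let $L,Y,\Delta,e$ be as in Lemma 1, and let $\mathcal P_T$ be the tangent projection at $L$. Let $\Psi$ be symmetric, $W=\frac1n\Psi Y$, and $\omega=\|W\|_{2,\infty}$. If $\omega$ is sufficiently small, then*
$$\mathcal H_r^+\big(L+\mathcal P_T\mathcal B(\Psi)\big)=L+\mathcal G(W)+O(\omega e+\omega^2).$$
*Also, $\mathcal G(\frac1n\mathcal A(\Delta)X)=\Delta+O(e^2)$.*

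We next define the linear trajectory that the algorithm will follow. Put
$$\phi_k=\sum_{l<k}\rho_{l+1}\cdots\rho_{k-1}\,\psi_l,\qquad\text{so that}\qquad \phi_{k+1}=\rho_k\phi_k+\psi_k,\tag{3}$$
and
$$Z^k=-\tfrac1{2n}\phi_k(S)X\Sigma^{-1},\qquad \widetilde\Delta^k=Z^kX^T+X(Z^k)^T .$$
Its scale is $q_k=\gamma^k$ for $k\le0$, and $q_k=\max\{p,\gamma\}^k$ for $k\ge0$.

**Lemma 4.** *We have $\rho_k\to0$ as $k\to-\infty$, $\rho_k=p+O(\gamma^k)$ for $k\ge0$, and $\sup|\phi_k|\le Cq_k$ for all $k$. If $p>\gamma$, there is a bounded function $\phi$ with $\operatorname{Var}_\nu(\phi)>0$ and*
$$\sup|p^{-k}\phi_k-\phi|\le C(\gamma/p)^k\qquad(k\ge0).$$
*For $p=1$ it is the function in Theorem 2.*

Choose $b\in(0,\frac12)$ so that no interval $\pm[(1-b)\xi_k,(1+b)\xi_k]$ contains a jump of $g$. If $p<\gamma$, set $k_*=\infty$. If $p>\gamma$, let $k_*$ be the largest $k$ with $q_k\delta\le c_1\xi_k$, where $c_1$ is a small constant fixed in the proof of Lemma 5. In the latter case $k_*=O(\log n)$.

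Put $f_k=q_kn^{-2/3}$ and $\bar\theta_k=\xi_k(1+\xi_k)^{-4}$, so that $\theta_k\le C\bar\theta_k$. For $k\ge k_0$ we have $\xi_k\le uq_k\le Cn^{1/10}$, and therefore
$$(1+q_k)^2q_k\delta^2+\xi_k\delta\sqrt{q_k\delta}\le Cf_k.\tag{4}$$
Finally, define
$$\Xi^k_{ij}=\psi_k(S_{ij})-\mathbb E_\nu\psi_k,\qquad G^k_{ij}=1\{|S_{ij}|\le\xi_k\}-F_k,$$
$$R_k(s,t)=\psi_k(s-t)-\psi_k(s)+t\,1\{|s|\le\xi_k\}.\tag{5}$$
The function $R_k$ vanishes unless the shift $t$ carries $s$ across the threshold.

**Lemma 5.** *With high probability, the following hold for all $k_0<k\le k_*$, all $i$, and all monomials $\pi$ on $\mathbb R^r$ of degree at most three.*

*(a) $Z^k=O(q_k\delta)$, $\ \frac1n\psi_k(S)X=O(\xi_k\delta)$, and $\frac1{n^2}X^T\psi_k(S)[\mathbf 1\ X]=O(\xi_k\delta^2)$.*

*(b) $\|\Xi^k\|_2\le C\xi_k\sqrt n$, $\ \|\Xi^k\|_{2,\infty}\le C\sqrt n$, $\ \|G^k\|_2\le C\sqrt n$, and $\frac1n\sum_jG^k_{ij}\pi(x_j)=O(\delta)$.*

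*(c) $\frac1n\Xi^kZ^k=O(f_k)$ and $\frac1n\sum_jG^k_{ij}\pi(x_j)z^k_j=O(f_k)$.*

*(d) For every matrix $E$ with $t:=\|E-\mathcal A(\widetilde\Delta^k)\|_\infty\le b\xi_k/4$, the matrix $R_{ij}=R_k(S_{ij},E_{ij})$ satisfies*
$$\tfrac1nRX=\tfrac{\theta_k}{n}EX+O(\bar\theta_kt+t^2+f_k),\qquad \tfrac1n\sum_j|R_{ij}|\le C(t+q_k\delta).$$

In (d), $E$ may depend on $S$ arbitrarily. This is what allows us to handle the hard threshold.

**Lemma 6.** *If $p>\gamma$, then with high probability*
$$\|Z^{k_*}\|_{\rm av}=o(q_{k_*}\delta)\qquad\text{and}\qquad\|Z^{k_*}\|_{2,\infty}\ge cq_{k_*}\delta .$$

### 4.2 Proof for the Initialization Phase

Write $\xi=\xi_{k_0}$ and $N=\psi_{k_0}(D)-D^\star$. Then $L^{k_0+1}=\mathcal H_r^+(L^\star+K)$ with $K=\mathcal B(N)$.

The entries of $N$ above the diagonal are independent and $O(\xi)$. Their means are $\int s\,d\nu+O(\xi^{-2})$, because $|N_{ij}-S_{ij}|\le2|S_{ij}|\,1\{|S_{ij}|>\xi/2\}$. The operator $\mathcal B$ annihilates constant matrices, so $K=\mathcal B(N_0+N_1)$, where $N_0=N-\mathbb EN$, and $N_1$ is $O(\xi^{-2})$ off the diagonal and $O(1)$ on it.

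A symmetric matrix with independent centered entries bounded by one has spectral norm $O(\sqrt n)$, except with probability $O(e^{-n})$ [14, Section 4.4]. Together with Hoeffding's inequality and $\xi\le n^{1/10}$, this gives, with high probability,
$$\tfrac1n\|K\|_2+\tfrac1n\|KX\|_{2,\infty}\le C(\xi^{-2}+\xi\delta)\le C\xi^{-2}.$$
Since $K=O(\xi)$, Lemma 2 yields
$$\|\Delta^{k_0+1}\|_\infty\le C/\xi\le Cn^{-1/100}.\tag{6}$$

### 4.3 Proof for the Iteration Phase

We work on the events of (6) and Lemma 5, and prove that
$$\|\Delta^k-\widetilde\Delta^k\|_\infty\le q_kn^{-3/5}\qquad(0\le k\le k_*).\tag{7}$$
Put $d_k=\|\Delta^k-\widetilde\Delta^k\|_\infty$, $a_k=\|\Delta^k-\widetilde\Delta^k\|_{\rm av}$ and $\varepsilon=n^{-1/200}$. The induction hypothesis is
$$d_k\le\varepsilon\min\{1,\xi_k\}.\tag{8}$$
It holds at $k_0+1$, by (6) and Lemma 5(a).

Assume (8) at some $k<k_*$, and drop the index $k$. Let $e=d+q\delta$. Then $\Delta=O(e)$ and $e=o(1)$, and (4) gives $e^2\le C(\varepsilon d+f)$. By Lemma 1, $L=YY^T$ with $Y=X+H$, where
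$$H=Z+XA+H'+O(e^2),\qquad A=O(q\delta),\qquad H'=O(d),\qquad\|H'\|_{\rm av}\le Ca.\tag{9}$$
Here $Z+XA=\mathcal F(\widetilde\Delta)$ and $H'=\mathcal F(\Delta-\widetilde\Delta)$. Also,
$$E_{ij}=2\langle x_i-x_j,h_i-h_j\rangle+O(e^2).\tag{10}$$

By (5), $\Psi=\psi(S)-FE-G\circ E+R$, where $\circ$ is the entrywise product. Lemma 5(d) applies with $t\le4d$, and shows that the last three terms contribute $O(e^2)$ to $\frac1n\Psi H$. Since $H^T\mathbf 1=0$,
$$W:=\tfrac1n\Psi Y=\tfrac1n\psi(S)X-\tfrac FnEX+\underbrace{\tfrac1n\Xi H}_{T_1}-\underbrace{\tfrac1n(G\circ E)X}_{T_2}+\underbrace{\tfrac1nRX}_{T_3}+O(e^2).$$

**Bounding $T_1$.** Insert (9). The terms $Z$ and $XA$ contribute $O(f)$, by Lemma 5(a,c) and (4). The remainder contributes $O(e^2)$, by the row bound on $\Xi$. Lemma 5(b) also gives
$$\tfrac1n\|\Xi H'\|_{2,\infty}\le Ca,\qquad \tfrac1n\|\Xi H'\|_{\rm av}\le C\xi n^{-1/2}a\le\varepsilon d .$$

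**Bounding $T_2$.** By (10), row $i$ of $T_2$ is
$$\tfrac2n\sum_jG_{ij}\langle x_i-x_j,h_i-h_j\rangle x_j+O(e^2).$$
The part containing $h_i$ is $O(\delta e)=O(\varepsilon d+f)$, by Lemma 5(b). In the part containing $h_j$, insert (9). The terms $Z$ and $XA$ contribute $O(f)$, by Lemma 5(b,c).

Each coordinate of the contribution of $H'$ is a sum of boundedly many terms $\frac{c_i}n(Gv)_i$. Here $c_i=O(1)$, and $v$ is a vector that does not depend on $i$, with $\|v\|_2\le C\sqrt n\,a$. This contribution is therefore $O(a)$, and its average norm is at most $Cn^{-1/2}a\le\varepsilon d$.

**Bounding $T_3$.** Lemma 5(d) gives $T_3=\frac\theta nEX+O((\bar\theta+\varepsilon)d+f)$.

Combining these bounds,
$$W=\tfrac1n\psi(S)X-\tfrac{1-\rho}nEX+W',$$
where
$$\|W'\|_{\rm av}\le C\big((\bar\theta+\varepsilon)d+f\big),\qquad \|W'\|_{2,\infty}\le C\big(a+(\bar\theta+\varepsilon)d+f\big).$$
In particular $W=O(e)$. Lemma 3 now gives
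$$\Delta^{k+1}=\rho\Delta+\mathcal G\big(\tfrac1n\psi(S)X\big)+\mathcal G(W')+O(e^2),$$
whereas (2), (3) and Lemma 5(a) give
$$\widetilde\Delta^{k+1}=\rho\widetilde\Delta+\mathcal G\big(\tfrac1n\psi(S)X\big)+O(f).$$
Subtracting, we obtain, for a constant $C_1$,
$$
\begin{aligned}
a_{k+1}&\le\rho_ka_k+C_1\big((\bar\theta_k+\varepsilon)d_k+f_k\big),\\
d_{k+1}&\le\rho_kd_k+C_1\big(a_k+(\bar\theta_k+\varepsilon)d_k+f_k\big).
\end{aligned}
$$

**Solving the recursion.** Fix $\zeta\in(0,\gamma^{100})$, small enough that $p+\zeta<\gamma$ if $p<\gamma$, and that $(1+\zeta/p)^{k_*}\le n^{1/20}$ if $p>\gamma$. The latter is possible because $k_*=O(\log n)$. Put $\eta=\min\{1,\zeta/(2C_1)\}$ and $M_k=a_k+\eta d_k$. Then
$$M_{k+1}\le\lambda_kM_k+2C_1f_k,\qquad \lambda_k=\rho_k+\tfrac\zeta2+\tfrac{2C_1}{\eta}(\bar\theta_k+\varepsilon).$$

The numbers $\lambda_k$ are bounded, and $\bar\theta_k\to0$ as $|k|\to\infty$. By Lemma 4, apart from a bounded number of indices, $\lambda_k\le\zeta$ for $k<0$ and $\lambda_k\le p+\zeta$ for $k\ge0$. Hence
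$$M_k\le C\big(\zeta^{k-k_0}n^{-1/100}+f_k\big)\qquad(k_0<k\le0).$$
Since $\zeta^{-k_0}\le(u/\xi_{k_0})^{100}\le C/n$, we get $M_0\le Cn^{-2/3}$, and then
$$M_k\le Cn^{-2/3}\max\{p+\zeta,\gamma\}^k\le Cq_kn^{-2/3+1/20}\qquad(0\le k\le k_*).$$

Each of these bounds uses (8) only at earlier indices. Each implies (8) at index $k$, where for $k\geq0$ we use $q_k\delta\le c_1\xi_k$. This closes the induction and proves (7).

If $p<\gamma$, then (7) and Lemma 5(a) give $\Delta^k=O(\gamma^k\delta)$ for all $k\ge0$. Thus $\|E^k\|_\infty\le\xi_k$, so no uncorrupted entry is discarded. This proves Theorem 1(i).

### 4.4 Proof for the Freezing Phase

Let $p>\gamma$ and $\xi_*=\xi_{k_*}$. By the definition of $k_*$, we have $(\gamma/p)^{k_*}\asymp\delta$, so
$$\xi_*\asymp q_{k_*}\delta\asymp(\log n/n)^\beta .$$

**Upper bound.** By (7) and Lemma 5(a), $\Delta^{k_*}=O(\xi_*)$. We always have $\|\Psi^k\|_\infty\le\xi_k$. Lemma 3 therefore gives $\Delta^{k+1}-\Delta^k=O(\xi_k)$ while $\Delta^k$ is small, and by induction it stays small. So the iterates converge, and
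$$\Delta^k=O(\xi_*),\qquad\|L^\infty-L^k\|_\infty\le C\xi_k\qquad(k\ge k_*).\tag{11}$$
This proves the upper bound.

**Lower bound.** We follow one point whose error is much larger than the average error, and show that it improves by at most the factor $p$ in each step.

Let $I_l=\{j:S_{lj}=0\}$. By (11), for $k\ge k_*$ we have $\Psi^k_{lj}=0$ unless $|S_{lj}|\le C\xi_*$. By the inequalities of Bernstein and Hoeffding, with high probability, for every $l$,
$$\#\{j:0<|S_{lj}|\le C\xi_*\}\le C'n(\xi_*+\delta^2),\tag{12}$$
$$\tfrac1n\sum_{j\in I_l}x_j=O(\delta),\qquad\tfrac1n\sum_{j\in I_l}x_jx_j^T=(1-p)\Sigma+O(\delta).\tag{13}$$

Using Lemma 6, choose $i$ with $\|z_i^{k_*}\|_2\ge c\xi_*$. Put
$$v^k=\tfrac1n\Sigma^{-1}\sum_j\Delta^k_{ij}x_j,\qquad |v|_\Sigma=(v^T\Sigma v)^{1/2}.$$
We claim that there is a constant $c_2>0$ such that, for every fixed $m\ge0$,
$$\|\Delta^{k_*+m}\|_{\rm av}=o(\xi_*),\qquad|v^{k_*+m}|_\Sigma\ge(c_2p^m-o(1))\,\xi_*.\tag{14}$$
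For $m=0$ this follows from (7) and Lemma 6, which give $v^{k_*}=z_i^{k_*}+o(\xi_*)$.

Assume (14) at $k=k_*+m$, and write $v=v^k$, $E=E^k$ and $H=Y-X$. Lemma 1 gives $\|H\|_{\rm av}=o(\xi_*)$ and $h_i=v+o(\xi_*)$. As in (10), it follows that $\|E\|_{\rm av}=o(\xi_*)$, and that
$$E_{ij}=t_0+t_j+\epsilon_j,\qquad t_0=2\langle x_i,v\rangle,\qquad t_j=-2\langle x_j,v\rangle,\qquad\tfrac1n\sum_j\epsilon_j^2=o(\xi_*^2).\tag{15}$$

By (12), the rows of $W=\frac1n\Psi^kY$ are
$$w_l=-\tfrac1n\sum_{j\in I_l}\psi_k(E_{lj})x_j+o(\xi_*).$$
Since $|\psi_k(t)|\le|t|$, we have $\|W\|_{\rm av}=o(\xi_*)$. Lemma 3 and (2) then give $\|\Delta^{k+1}\|_{\rm av}=o(\xi_*)$ and $\Sigma v^{k+1}=\Sigma v-\frac12w_i+o(\xi_*)$. Consequently,
$$v^T\Sigma v^{k+1}=|v|_\Sigma^2-\tfrac1{4n}\sum_{j\in I_i}\psi_k(E_{ij})t_j+o(\xi_*^2).\tag{16}$$

The hard threshold $\mathcal T_{\xi_k}(t)=t-\psi_k(t)$ is nondecreasing. Therefore, for all real $t$,
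$$\psi_k(t)(t-t_0)\le(t-t_0)^2+\psi_k(t_0)(t-t_0).$$
Apply this with $t=E_{ij}$ and sum over $j\in I_i$. By (15), Cauchy–Schwarz and (13),
$$\tfrac1n\sum_{j\in I_i}\psi_k(E_{ij})t_j\le\tfrac1n\sum_{j\in I_i}\big(t_j^2+\psi_k(t_0)t_j\big)+o(\xi_*^2)=4(1-p)|v|_\Sigma^2+o(\xi_*^2).$$
Thus (16) gives $|v|_\Sigma\,|v^{k+1}|_\Sigma\ge p|v|_\Sigma^2-o(\xi_*^2)$. Dividing by $|v|_\Sigma$ proves (14) for $m+1$.

Finally, $|v^k|_\Sigma\le C\|\Delta^k\|_\infty$. So (11) and (14) imply
$$\|L^\infty-L^\star\|_\infty\ge(cp^m-C\gamma^m-o(1))\,\xi_*,$$
with $c,C$ independent of $m$. Since $p>\gamma$, a sufficiently large fixed $m$ makes $cp^m-C\gamma^m$ positive. This completes the proof of Theorem 1. ∎

### 4.5 Proofs for Theorem 2 and Proposition 1

**Proof for Theorem 2.** The assertions about $\phi$ are in Lemma 4. Since $p=1$, we have $\xi_*\asymp\delta$, and almost surely $I_l=\{l\}$. By (12), for $k\ge k_*$ each row of $\Psi^k$ has $O(n\delta)$ nonzero entries. Hence $W=O(\xi_k\delta)$, and summing the bound of Lemma 3 gives $L^\infty-L^{k_*}=O(\delta^2)$.

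Let $Z=-\frac1{2n}\phi(S)X\Sigma^{-1}$. By Lemma 4, $\sup|\phi_{k_*}-\phi|\le C\delta$. Hoeffding's inequality then gives $Z^{k_*}-Z=O(\delta^2)$ and $\frac1nX^TZ=O(\delta^2)$ with high probability. By (7),
$$L^\infty-L^\star=ZX^T+XZ^T+O(n^{-3/5}).$$
Since $\mathcal F(ZX^T+XZ^T)=Z+O(\frac1n\|X^TZ\|_2)$, Lemma 1 gives $Y=X+Z+O(n^{-3/5})$. The limit law follows from Lyapunov's central limit theorem, using $\sum_jx_j=0$ to center the summands. ∎

**Proof for Proposition 1.** (i) Choose $k_\sigma\ge0$ with $\gamma^{k_\sigma+1}<\sigma\le\gamma^{k_\sigma}$. The bounds on $g_0$ and $g_1$ give, uniformly in $\sigma$,
$$\rho_k=\begin{cases}O(\gamma^{-k}),&k\le0,\\ \alpha+O(\gamma^k+\gamma^{k_\sigma-k}),&0\le k\le k_\sigma,\\ 1+O(\gamma^{k-k_\sigma}),&k\ge k_\sigma.\end{cases}$$
All but a bounded number of the $\rho_k$ with $k\le k_\sigma$ are thus at most $(\alpha+\gamma)/2<\gamma$. So (3) gives $\sup|\phi_{k_\sigma}|\le C\sigma$. Products of the later $\rho_k$ are bounded, and hence $\sup|\phi|\le C\sigma$. Now apply Hoeffding's inequality to the expansion in Theorem 2, whose remainder is $o(\delta)$.

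(ii) By scaling, take $\sigma=1$. Integration by parts gives $1-\rho_l=\mathbb E_\nu\psi_l^2$, and this equals $\mathbb E_\nu\psi_l\psi_m$ for all $m\le l$. Put $c_l=\prod_{m>l}\rho_m$. Then $c_l(1-\rho_l)=c_l-c_{l-1}$, and telescoping gives
$$\operatorname{Var}_\nu(\phi)=\sum_lc_l(c_l-c_{l-1})+2\sum_lc_l(1-c_l).$$
The first sum lies in $[0,1]$.

Fix a small $\epsilon>0$. When $\xi_l>\epsilon$, the ratio $c_{l-1}/c_l=\rho_l$ is bounded away from one, uniformly in $\gamma$. These indices contribute $O_\epsilon(1)$ to the second sum.

When $\xi_l\le\epsilon$, we have $-\log\rho_l=A\xi_l^3(1+O(\epsilon^2))$ for an absolute constant $A>0$. Thus
$$-\log c_l=t_l(1+O(\epsilon^2)),\qquad t_l=\frac{A\gamma^3\xi_l^3}{1-\gamma^3}.$$
The numbers $\log t_l$ have spacing $3\log(1/\gamma)$, and the largest of them tends to infinity as $\gamma\to1$. By comparison with Riemann sums, every limit point of $3\log(1/\gamma)\sum_lc_l(1-c_l)$ is within $O(\epsilon^2)$ of
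$$\int_0^\infty\frac{e^{-t}-e^{-2t}}t\,dt=\log2 .$$
Letting $\epsilon\to0$ proves the claim. ∎

## Conclusion

Under independent, identically distributed errors, the decay rate of RMDS-AAP equals its critical outlier fraction. It also determines the exponent of the error above that fraction, and the variance under noise. Our results do not cover the critical case $p=\gamma$, dimensions that grow with $n$, or error laws that depend on the true distance. In the last case double centering no longer removes the bias, so the threshold may depend on the configuration.

## Appendix: Proofs for the Lemmas

### A.1 Proof for Lemma 1

Put $\Gamma=X^T\Delta X/n^2=O(e)$. The matrix $X^TLX/n^2=\Sigma^2+\Gamma$ is positive definite. Since $L$ has rank at most $r$, this implies $L=LX(X^TLX)^{-1}X^TL$. We may therefore take
$$Y=\big(X\Sigma+\tfrac1n\Delta X\big)(\Sigma^2+\Gamma)^{-1/2},$$
which satisfies $Y^T\mathbf 1=0$. Taylor's theorem gives $\Sigma(\Sigma^2+\Gamma)^{-1/2}=I+\mathcal K(\Gamma)+O(e^2)$ with $\mathcal K$ linear and bounded, and the expansion follows. ∎

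### A.2 Proof for Lemma 2

Let $M=YY^T+K$ and $\mathcal H_r^+(M)=U\Lambda U^T$, and let $P$ project onto the range of $Y$. By Weyl's inequality, $\Lambda\succeq cnI$.

From $(I-P)U=(I-P)KU\Lambda^{-1}$ we get $\|(I-P)U\|_2\le C\|K\|_2/n$. So the rows of $KU=KPU+K(I-P)U$ have norm $O(t\sqrt n)$.

Put $Q=Y^TU$, so that $MU=YQ+KU$ and $\|Q\|_2\le C\sqrt n$. Then
$$U\Lambda U^T=(MU)\Lambda^{-1}(MU)^T=YQ\Lambda^{-1}Q^TY^T+O(t).$$
Finally, $\Lambda=Q^TQ+U^TKU$. Hence $Q^TQ\succeq c'nI$, and
$$Q\Lambda^{-1}Q^T=(I+Q^{-T}U^TKUQ^{-1})^{-1}=I+O(t).\qquad∎$$

### A.3 Proof for Lemma 3

Let $P$ project onto the range of $Y$, and put
$$V_Y=(I-\tfrac12P)\mathcal B(\Psi)Y(Y^TY)^{-1}=-\tfrac12(I-\tfrac12P)JW\big(\tfrac1nY^TY\big)^{-1}.$$
Then $\mathcal P_T\mathcal B(\Psi)=V_YY^T+YV_Y^T$, so
$$L+\mathcal P_T\mathcal B(\Psi)=(Y+V_Y)(Y+V_Y)^T-V_YV_Y^T .$$
Since $V_Y=O(\omega)$, Lemma 2 with $K=-V_YV_Y^T$ shows that the truncation equals $L+V_YY^T+YV_Y^T+O(\omega^2)$. We have $Y=X+O(e)$ and $P=P^\star+O(e/n)$, so replacing $Y$ by $X$ in the two middle terms costs $O(\omega e)$. This proves the first claim.

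Taking $Y=X$ above shows that $\mathcal G(\frac1nMX)$ is the tangent projection of $\mathcal B(M)$ at $L^\star$. By Lemma 1, $\Delta=\Delta'+O(e^2)$, where $\Delta'=X\mathcal F(\Delta)^T+\mathcal F(\Delta)X^T$. This matrix is tangent at $L^\star$ and annihilates $\mathbf 1$, so $\mathcal G(\frac1n\mathcal A(\Delta')X)=\Delta'$. The second claim follows. ∎

### A.4 Proof for Lemma 4

The estimates for $\rho_k$ follow from the bound on $g$. They give the following bounds on the products in (3).

- If $k\le0$, then $\rho_{l+1}\cdots\rho_{k-1}\le C(\gamma/2)^{k-l}$.
- If $p<\gamma$, then $\rho_{l+1}\cdots\rho_{k-1}\le C((p+\gamma)/2)^{k-l}$.
- If $p>\gamma$, then $\rho_{l+1}\cdots\rho_{k-1}\le Cp^{k-l}$.

Summing against $\sup|\psi_l|=u\gamma^l$ gives $\sup|\phi_k|\le Cq_k$.

Let $p>\gamma$. By (3), for $k\ge0$,
$$p^{-k-1}\phi_{k+1}-p^{-k}\phi_k=(\rho_k/p-1)p^{-k}\phi_k+p^{-k-1}\psi_k=O((\gamma/p)^k).$$
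This gives uniform convergence, at the stated rate, to
$$\phi(s)=s\sum_{l:\ \xi_l\ge|s|}c_l,\qquad c_l=p^{-l-1}\prod_{m>l}(\rho_m/p)\ge0 .$$

Choose $l$ such that the set $\{\xi_{l+1}<|s|\le\xi_l\}$ has positive $\nu$-measure. Then $\rho_m\ge1-F_m>0$ for all $m>l$, so $c_l>0$. On this set $\phi$ is linear with positive slope, and $\nu$ has a density. Hence $\operatorname{Var}_\nu(\phi)>0$. ∎

### A.5 Proof for Lemma 5

Let $\bar k=k_*$ if $p>\gamma$. If $p<\gamma$, let $\bar k$ be the first index with $\xi_{\bar k}\le n^{-3}$. We first treat the $O(\log n)$ indices $k\le\bar k$, and drop $k$ from the notation. Each estimate below fails with probability at most $n^{-r-10}$, which suffices for all the union bounds.

**Parts (a) and (b).** Since $X^T\mathbf 1=0$, the quantities in (a) do not change if we subtract the $\nu$-mean from every entry of $\phi_k(S)$ or $\psi_k(S)$. Hoeffding's inequality then proves (a), and also the last bound in (b). The diagonal entries contribute terms no larger than the stated bounds. The spectral bounds are those recalled in Section 4.2. For the row bound, apply Hoeffding's inequality to $\sum_j\Xi_{ij}^2$, whose terms have bounded means and are $O(n^{1/5})$.

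**Part (c).** Fix $i$. For $j\ne i$, let $z_j^{(i)}$ be $z_j$ with the summand containing $S_{ij}$ removed. These vectors are independent of row $i$ of $S$, and $z_j-z_j^{(i)}=O(q/n)$.

Condition on the entries outside row and column $i$. By (a), we may assume that $z_j^{(i)}=O(q\delta)$ for all $j\neq i$. Hoeffding's inequality bounds the two sums in (c), with $z_j^{(i)}$ in place of $z_j$, by $C\xi q\delta^2$ and $Cq\delta^2$. The replacement errors and the term $j=i$ obey the same bounds. Now use (4).

**Part (d).** Define
$$\chi(s,t)=1\{s\le\xi+t\}-1\{s\le\xi\}+1\{s<-\xi+t\}-1\{s<-\xi\}.$$
This function is nondecreasing in $t$, and $\chi(s,0)=0$. For $|t|\le b\xi$,
$$|R_k(s,t)-\xi\chi(s,t)|\le|t|\,|\chi(s,t)|,\qquad\mathbb E_\nu\chi(\cdot,t)=\theta t/\xi+O(t^2).\tag{17}$$
On the same range $\chi(0,t)=0$, and $t\mapsto\mathbb E_\nu\chi(\cdot,t)$ is Lipschitz with constant $C\bar\theta/\xi\le C$.

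Keep the conditioning from (c). Take a $(q/n)$-net of the ball of radius $Cq\delta$ in $\mathbb R^r$, with at most $n^r$ points. For $v$ in the net, put $\hat e_i=0$ and
$$\hat e_j=2\langle x_i-x_j,\,v-z_j^{(i)}\rangle\qquad(j\ne i).$$
Then $|\hat e_j|\le Cq\delta\le Cc_1\xi$, where $C$ does not depend on $c_1$. Fix $c_1$ so small that these numbers, and the entries of $\mathcal A(\widetilde\Delta)$, are at most $b\xi/8$ in absolute value.

The variables $\chi(S_{ij},\hat e_j)$ are conditionally independent and bounded, with second moments $O(q\delta)$. Bernstein's inequality and (17) give
$$\tfrac\xi n\sum_j\chi(S_{ij},\hat e_j)x_j=\tfrac\theta n\sum_j\hat e_jx_j+O\big(\xi q^2\delta^2+\xi\delta\sqrt{q\delta}+\xi\delta^2\big),\tag{18}$$
and the error is $O(f)$ by (4). For every $t'\in[0,b\xi/2]$ that is a multiple of $\xi/n$, Bernstein's inequality also gives
$$\tfrac1n\sum_j\big(\chi(S_{ij},\hat e_j+t')-\chi(S_{ij},\hat e_j-t')\big)\le C(\bar\theta t'/\xi+\delta^2),\tag{19}$$
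and the same bound with every $\hat e_j$ replaced by zero. By a union bound, these estimates hold for all $i,k,v,t'$ simultaneously.

Now let $E$ be as in (d), and choose $v$ within $q/n$ of $z_i$. Since $\mathcal A(\widetilde\Delta)_{ij}=2\langle x_i-x_j,z_i-z_j\rangle$, we have $|E_{ij}-\hat e_j|\le t+Cq/n$. Monotonicity of $\chi$, together with (18) and (19), gives
$$\tfrac\xi n\sum_j\chi(S_{ij},E_{ij})x_j=\tfrac\theta n\sum_jE_{ij}x_j+O(\bar\theta t+f).$$
The version of (19) with $\hat e_j=0$ gives
$$\tfrac1n\sum_j|\chi(S_{ij},E_{ij})|\le C\big(\bar\theta(t+q\delta)/\xi+\delta^2\big).$$
Multiplying this by $2\xi$ bounds $\frac1n\sum_j|R_{ij}|$, which proves the second claim. By (17), multiplying it by $\|E\|_\infty\le C(t+q\delta)$ bounds the error of replacing $R_k$ by $\xi\chi$. That error is $O(t^2+f)$, which proves the first claim.

**Later indices.** Let $p<\gamma$. With probability $1-O(1/n)$, no entry satisfies $0<|S_{ij}|\le2n^{-3}$. On this event, for all $k\ge\bar k$, we have $\psi_k(S)=0$ and $R=0$, and the indicators $1\{|S_{ij}|\le\xi_k\}$ do not depend on $k$.

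Moreover, $Z^{k+1}=\rho_kZ^k$ with $0\le\rho_k\le\gamma$. So $Z^k/q_k$ equals $Z^{\bar k}/q_{\bar k}$ times a number in $[0,1]$. Finally, $\theta_k$, $F_k-F_{\bar k}$ and $\xi_k^{-1}\mathbb E_\nu\psi_k$ are all $O(n^{-3})$. Hence (a)–(d) extend from $\bar k$ to all later indices. ∎

### A.6 Proof for Lemma 6

The index $k=k_*$ is deterministic. Since $\mathbb E\|z_i^k\|_2^2\le Cq_k^2/n$, Markov's inequality gives, with high probability,
$$\|Z^k\|_{\rm av}\le q_kn^{-1/2}(\log n)^{1/4}=o(q_k\delta).$$

For the second claim, let $m=\lfloor\sqrt n\rfloor$. For $i\le m$, put
$$U_i=\frac1{q_k\sqrt n}\sum_{j>m}\big(\phi_k(S_{ij})-\mathbb E_\nu\phi_k\big)x_{j1}.$$
The first coordinate of $-2\sqrt n\,\Sigma z_i^k/q_k$ is $U_i+O(1)$. The $U_i$ are independent, and their summands are $O(n^{-1/2})$. By Lemma 4 and Assumption 1, their common standard deviation $s$ is bounded below by a positive constant.

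The Berry–Esseen theorem gives
$$\mathbb P\big(U_i>\tfrac s2\sqrt{\log n}\big)\ge n^{-1/8-o(1)}-Cn^{-1/2}\ge n^{-1/4}.$$
With probability at least $1-\exp(-mn^{-1/4})$, this event occurs for some $i\le m$. For that $i$, we have $\|z_i^k\|_2\ge cq_k\delta$. ∎
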